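\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\title{\LARGE \bf A Short Proof of the Separator Bound\\ for Actuator Security Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The security index of an actuator counts the components that an attacker needs in order to use that actuator without changing any measurement. For structured discrete time linear systems in which each actuator drives a single state of its own with a nonzero gain, Milo\v{s}evi\'{c}, Teixeira, Johansson, and Sandberg bounded this index in every realization by means of vertex separators. This paper proves their bound in one paragraph, by following a nonzero measurement backwards in time. The proof needs no partition of the states, no invariant set, and no rank condition, and it allows a sensor to measure several states. The converse is included, for models whose free couplings may vanish. For sensors that measure one state each, we also shorten the proof of the minimum cut formula for the robust index and reprove the accompanying sensor placement theorem. Finally, NP-hardness of the security index is derived directly from vertex cover.
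\end{abstract}

\section{Introduction}

An attacker who has taken over an actuator can hide its effect with the help of other actuators and sensors. The security index $\delta(u_i)$ is the least number of components, the actuator $u_i$ included, with which the effect can be hidden completely. This number depends on the parameters of the plant and is hard to compute, so bounds that use only the interconnection graph are valuable.

Such a bound is the central result of Milo\v{s}evi\'{c}, Teixeira, Johansson, and Sandberg~\cite[Theorem~2]{mtjs}.\footnote{Result numbers and descriptions of proofs refer to the arXiv version of~\cite{mtjs}. The bound first appeared in~\cite{allerton}.} Suppose that each actuator drives a single state of its own with a nonzero gain. If the attacked sensors and the states driven by the other attacked actuators block every path from $u_i$ to the operator, then $u_i$ can be attacked invisibly for all parameter values. We call this the \emph{separator bound}. The robust index $\delta_r$ of~\cite{mtjs} is defined by optimizing it, and the computation and defense methods of that paper are built on $\delta_r$. Our purpose is to prove the bound more simply.

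\textit{Literature Review.} Security indices originate in static power network estimation~\cite{static} and were carried over to dynamical systems in~\cite{dynamic}. Weerakkody et al.~\cite{weerakkody} connected perfectly undetectable attacks with vertex separators, and Gracy et al.~\cite{gracy} described the generic value of $\delta$ by linkings. These two works rely on generic rank theory~\cite{dion}, whose conclusions concern almost all realizations. The separator bound concerns all of them.

We know of two earlier routes to a conclusion of this kind. The proof in~\cite{mtjs} holds the separator at zero and divides the states into three classes: those in the separator, those that $u_i$ reaches without crossing it, and the rest. It excludes edges from the second class to the third, deduces that the third stays at rest, and examines four kinds of sensors. The other route is geometric control. Lebon and Altafini~\cite[Theorem~2]{lebon} decouple disturbances from target nodes in a continuous time network whenever the controlled nodes meet all connecting paths. With $u_i$ as the disturbance, this is a close analogue of the separator bound. They construct a maximal controlled invariant set of nodes and a feedback that makes it invariant, and they select the controlled nodes by a minimum cut. A minimum cut algorithm for output feedback is given in~\cite{lebon2}. Both routes construct a region that contains the effect of the input and show that the effect cannot leave it.

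\textit{Contributions.} Firstly, we prove the separator bound without such a region (Theorem~\ref{thm:main}). A nonzero sum has a nonzero term, so a nonzero measurement can be followed back to $u_i$ through nonzero values. This is impossible if a separator is held at zero. The attack is the one from~\cite{mtjs}, and what we simplify is the proof that it works. The observation behind the proof also underlies the classical expansion of matrix powers as sums over paths~\cite{reinschke}, but the expansion itself is not needed. Theorem~\ref{thm:main} also contains the converse. For that part we use the idea of~\cite[Proposition~4]{mtjs} of isolating one path, which requires that free couplings may be zero.

Secondly, we treat the two results of~\cite{mtjs} on computing and increasing $\delta_r$, assuming as there that each sensor also measures a single state. The minimum cut formula is reduced to a bijection (Proposition~\ref{prop:cut}). The harder half of the sensor placement theorem, which assumes that all driven states are measured, is read off from a closed formula for $\delta_r$ (Theorem~\ref{thm:placement}).

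Thirdly, so that all three theorems of~\cite{mtjs} are covered, we prove NP-hardness of $\delta$ from vertex cover (Theorem~\ref{thm:hard}). The only outside results used in the paper are the NP-hardness of vertex cover and the polynomial solvability of the minimum cut problem. Neither enters the proof of Theorem~\ref{thm:main}.

\textit{Organization.} Section~\ref{sec:index} defines $\delta$, and Section~\ref{sec:hard} addresses its complexity. Section~\ref{sec:robust} presents the separator bound and $\delta_r$. Sections~\ref{sec:properties} and~\ref{sec:placement} deal with properties of $\delta_r$ and with sensor placement, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{Security Index $\delta$}\label{sec:index}

This section recalls the model and the index from~\cite{mtjs}.

\subsection{Model Setup}

The plant has states $\cX=\{x_j\}$, actuators $\cU=\{u_m\}$, and sensors $\cY=\{y_l\}$, all finite in number. Some sensors may be protected. With zero initial state and zero nominal input, the attacked plant is
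\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=Ax(k)+Ba_u(k),\qquad x(0)=0,\\
y(k)&=Cx(k)+a_y(k),
\end{aligned}
\end{equation}
where $k\in\mathbb{Z}_{\geq0}$ and $B$ has full column rank. The attack $a=(a_u,a_y)$ consists of one real signal $a^{(v)}$ for each component $v\in\cU\cup\cY$. This signal is identically zero unless $v$ is attacked, and protected sensors cannot be attacked. For a signal $s$, we write $s\neq0$ if $s(k)\neq0$ for some $k$.

\begin{definition}
A \emph{perfectly undetectable attack against $u_i$} is an attack with $a^{(u_i)}\neq0$ for which~\eqref{eq:plant} gives $y=0$.
\end{definition}

\subsection{Problem Formulation}

Let $\|a\|_0$ be the number of components $v$ with $a^{(v)}\neq0$.

\begin{problem}\label{prob:delta}
Find the minimum $\delta(u_i)$ of $\|a\|_0$ over the perfectly undetectable attacks against $u_i$.
\end{problem}

Throughout, a minimum over the empty set is $+\infty$.

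\section{Complexity of $\delta$}\label{sec:hard}

The following result is the reason to look for bounds. It is not used later, and its proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Problem~\ref{prob:delta} is NP-hard. This remains true if each actuator drives a single state of its own, each sensor measures a single state, and no sensor is protected.
\end{theorem}

The first sentence is~\cite[Theorem~1]{mtjs}. It is proved there by embedding the sparse recovery problem, using protected sensors that measure arbitrary combinations of states. Hardness of such sparsity problems is classical; see~\cite{amaldi}. Our reduction is of similar length, but it bypasses sparse recovery and stays within the class of systems for which $\delta_r$ is defined.

\section{Robust Security Index $\delta_r$}\label{sec:robust}

We now come to the main result, after fixing the structural model and its graph. The proofs are in Appendix~\ref{app:main}.

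\subsection{Structural Model}

A structural model is a triple of binary matrices $[A],[B],[C]$. A \emph{realization} is a triple of real matrices $A,B,C$ that vanish wherever the corresponding binary matrices do. The remaining entries of $A$ and $C$ are arbitrary and may be zero. From now on, the actuators satisfy the following condition, which is~\cite[Assumption~2.(1)--(3)]{mtjs}.

\begin{assumption}\label{as:B}
The columns of $[B]$ are distinct canonical basis vectors, and in every realization $B$ has the same nonzero positions as $[B]$.
\end{assumption}

We say that $u_m$ \emph{drives} $x_j$ if $[B](j,m)=1$, and that $y_l$ \emph{measures} $x_j$ if $[C](l,j)=1$.

\subsection{Graph of the Model}

The directed graph $\cG_t$ has the nodes $\cU\cup\cX\cup\cY$ and a node $t$ that represents the operator. Its edges are $(u_m,x_j)$ if $u_m$ drives $x_j$, $(x_p,x_j)$ if $[A](j,p)=1$, $(x_j,y_l)$ if $y_l$ measures $x_j$, and $(y_l,t)$ for every sensor. Paths follow the directions of the edges. They may repeat nodes, and are \emph{simple} if they do not. A \emph{vertex separator} of $u_i$ and $t$ is a set of nodes, containing neither of the two, that meets every path from $u_i$ to $t$.

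\subsection{The Separator Bound}

Let $\cU_a\ni u_i$ be the attacked actuators, and let $\cY_a$ be the attacked sensors, none of them protected. Define
\begin{equation}\label{eq:S}
\begin{aligned}
\cX_a&=\{x_j:\text{some }u_m\in\cU_a\setminus\{u_i\}\text{ drives }x_j\},\\
\cS&=\cX_a\cup\cY_a.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:B}, the following hold.
\begin{itemize}
\item[(1)] If $\cS$ is a vertex separator of $u_i$ and $t$ in $\cG_t$, then in every realization, every signal $a^{(u_i)}$ can be completed to an attack on $\cU_a\cup\cY_a$ with $y=0$. In particular,
\[
\delta(u_i)\leq|\cU_a|+|\cY_a|.
\]
\item[(2)] Otherwise, there is a realization in which $\cU_a\cup\cY_a$ admits no perfectly undetectable attack against $u_i$.
\end{itemize}
\end{theorem}

Statement~1 is~\cite[Theorem~2]{mtjs}, without the restriction on $[C]$ that is made there for convenience. Statement~2 is the fact behind~\cite[Propositions~4--6]{mtjs}. The two proofs mirror each other. In the first, a nonzero measurement yields a path that avoids $\cS$. In the second, such a path yields a nonzero measurement.

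\begin{example}
Let the states form the ring $x_1\to x_2\to x_3\to x_4\to x_1$. Let $u_1,u_2$ drive $x_1,x_3$, and let $y_1,y_2$ measure $x_2,x_4$, respectively. Take $i=1$, $\cU_a=\{u_1,u_2\}$, and $\cY_a=\{y_1\}$. The attacker holds $\cS=\{x_3,y_1\}$ at zero. A value $y_2(k)\neq0$ would require $x_4(k)\neq0$, and hence $x_3(k-1)\neq0$. Thus $y=0$ and $\delta(u_1)\leq3$. If $u_2$ is not attacked, the realization with unit gains and the edge $(x_4,x_1)$ switched off gives $y_2(k+4)=a^{(u_1)}(k)$.
\end{example}

The proof of Statement~1 uses only that a nonzero value needs a nonzero in-neighbor. It therefore applies to nonlinear and time varying couplings as well.

\begin{corollary}\label{cor:nonlinear}
In~\eqref{eq:plant}, replace $Ax(k)$ by $f(k,x(k))$ and $Cx(k)$ by $h(k,x(k))$, and keep Assumption~\ref{as:B}. Suppose that $f_j(k,x)=0$ whenever $x$ vanishes on the states that are in-neighbors of $x_j$, and likewise for $h_l$ and $y_l$. If $\cS$ is a vertex separator of $u_i$ and $t$, then every signal $a^{(u_i)}$ can be completed to an attack on $\cU_a\cup\cY_a$ with $y=0$.
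\end{corollary}

\subsection{Problem Formulation}

Call $(\cU_a,\cY_a)$ \emph{feasible} if $u_i\in\cU_a$, no sensor in $\cY_a$ is protected, and the set $\cS$ in~\eqref{eq:S} is a vertex separator of $u_i$ and $t$. The robust index of~\cite{mtjs} is defined as follows.

\begin{problem}\label{prob:robust}
Find the minimum $\delta_r(u_i)$ of $|\cU_a|+|\cY_a|$ over the feasible pairs.
\end{problem}

By Assumption~\ref{as:B}, the objective equals $|\cS|+1$. By Theorem~\ref{thm:main}, $\delta(u_i)\leq\delta_r(u_i)$ in every realization.

\section{Properties of $\delta_r$}\label{sec:properties}

Next we explain how $\delta_r$ is computed and what it says about an attacker. The proofs are in Appendix~\ref{app:properties}.

\subsection{Computation by a Minimum Cut}

For this subsection and Section~\ref{sec:placement}, we add~\cite[Assumption~2.(4)]{mtjs}.

\begin{assumption}\label{as:C}
Each sensor measures exactly one state.
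\end{assumption}

The weighted graph $\cG_{u_i}$ of~\cite{mtjs} is an instance of the standard node splitting construction~\cite{ford}. Start with $u_i$, $t$, and the states. Replace each state $x_j$ driven by an actuator other than $u_i$ with an edge $(x_j^{\rm in},x_j^{\rm out})$ of weight $1$. For the other states, put $x_j^{\rm in}=x_j^{\rm out}=x_j$. Then add:
\begin{itemize}
\item[(1)] an edge of weight $+\infty$ from $u_i$ to the state it drives;
\item[(2)] an edge $(x_p^{\rm out},x_j^{\rm in})$ of weight $+\infty$ for each edge $(x_p,x_j)$ of $\cG_t$ with $p\neq j$;
\item[(3)] an edge $(x_j^{\rm out},t)$ for each measured state $x_j$, weighted by the number of its sensors, or by $+\infty$ if one of them is protected.
\end{itemize}
A \emph{cut} is a set of nodes that contains $u_i$ but not $t$. Its \emph{capacity} is the total weight of the edges leaving it.

\begin{proposition}\label{prop:cut}
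Let Assumptions~\ref{as:B} and~\ref{as:C} hold, and let $\delta^*$ be the minimum capacity of a cut in $\cG_{u_i}$. Then $\delta_r(u_i)=\delta^*+1$, where both sides may be $+\infty$.
\end{proposition}

This is~\cite[Proposition~3]{mtjs}. A minimum cut in a directed graph with nonnegative weights can be found in polynomial time~\cite{edmonds}, so the same is true of $\delta_r(u_i)$.

\subsection{Resources and Knowledge of the Attacker}

\begin{corollary}\label{cor:resources}
Under Assumption~\ref{as:B}, $\delta_r(u_i)$ is the least size of a fixed set of components that admits a perfectly undetectable attack against $u_i$ in every realization. If $\delta_r(u_i)=+\infty$, then $\delta(u_i)=+\infty$ in some realization.
\end{corollary}

This covers the three attackers considered in~\cite{mtjs}. The corollary applies directly to an attacker who knows the whole model. Local knowledge gives the same count for the plant~\eqref{eq:plant}, since the attack~\eqref{eq:attack} uses only the rows of $A$ and $B$ belonging to $\cX_a$, the values of the in-neighbors of these states, and the attacked measurements. Finally, an attacker who uses no actuator but $u_i$ and wants to be hidden in every realization needs at least $\delta_r(u_i)-1$ sensors.

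\section{Sensor Placement}\label{sec:placement}

Let $\cX_{u_i}$ be the set of states that $u_i$ reaches along a path containing no state driven by another actuator. Let $\cN_{u_i}$ be the set of nodes of $\cG_t$ that lie outside $\cX_{u_i}$ and have an in-neighbor in $\cX_{u_i}$. The next result is proved in Appendix~\ref{app:placement}.

\begin{theorem}\label{thm:placement}
Let Assumptions~\ref{as:B} and~\ref{as:C} hold, before and after a new sensor is placed, and let $\delta_r(u_i)<+\infty$ before the placement.
\begin{itemize}
\item[(1)] A new sensor on a state in $\cX_{u_i}$ raises $\delta_r(u_i)$ by exactly one if it is unprotected, and to $+\infty$ if it is protected.
\item[(2)] If every driven state is already measured, then
\begin{equation}\label{eq:formula}
\delta_r(u_i)=1+|\cN_{u_i}|,
\end{equation}
and a new sensor on a state outside $\cX_{u_i}$ leaves $\delta_r(u_i)$ unchanged.
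\end{itemize}
\end{theorem}

This is~\cite[Theorem~3]{mtjs} with the formula~\eqref{eq:formula} added. The formula replaces the argument used there, which exchanges sensors for actuators in an optimal solution. It also shows that under the hypothesis of Statement~2, a single graph search computes $\delta_r(u_i)$.

\section{Conclusion}\label{sec:conclusion}

When each actuator drives a single state of its own with a nonzero gain, the separator bound follows by tracing a nonzero measurement back to the attacked actuator. The argument dispenses with the state partition and case analysis of~\cite{mtjs} and with the invariant sets of geometric control. When each sensor also measures a single state, the results on computing and increasing $\delta_r$ follow from short arguments about the same paths.

\appendix

\subsection{Proof of Section~\ref{sec:hard}}\label{app:hard}

\noindent\textbf{Proof of Theorem~\ref{thm:hard}.}
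Given a simple undirected graph with vertices $1,\dots,n$ and edge set $E$, it is NP-hard to find the least size $\tau$ of a vertex cover, that is, of a set of vertices meeting every edge~\cite{karp}. Introduce actuators $u_0,\dots,u_n$ and states $x_p$ and $z_{e,c}$ with
\begin{align*}
x_p(k+1)&=a^{(u_p)}(k),\\
z_{e,c}(k+1)&=x_p(k)+x_q(k)-c\,x_0(k).
\end{align*}
Here $0\leq p\leq n$ in the first line, while $e=\{p,q\}\in E$ and $c\in\{1,2\}$ in the second. Each $z_{e,c}$ is measured by one unprotected sensor with unit gain. To obtain $y=0$, this sensor must be attacked exactly when $z_{e,c}\neq0$. We show that $\delta(u_0)=1+|E|+\tau$.

Apply one and the same nonzero signal to $u_0$ and to the actuators of a minimum cover $K$. Then $z_{e,c}=0$ for $c=|e\cap K|$, so one sensor per edge suffices. Hence $\delta(u_0)\leq1+|E|+\tau$.

Conversely, take a perfectly undetectable attack against $u_0$. Let $K=\{p\geq1:a^{(u_p)}\neq0\}$, and let $r$ be the number of edges that miss $K$. Since $x_0\neq0$, at least one of $z_{e,1},z_{e,2}$ is nonzero for every $e$, and both are if $e$ misses $K$. Thus $\|a\|_0\geq1+|K|+|E|+r$. Adding one endpoint of each missed edge turns $K$ into a cover, so $|K|+r\geq\tau$. \hfill$\blacksquare$

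\subsection{Proofs of Section~\ref{sec:robust}}\label{app:main}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Regard $a^{(u_i)}(k)$ as the value of the node $u_i$. By~\eqref{eq:plant} and~\eqref{eq:S}, the states and sensors outside $\cS$ obey
\begin{equation}\label{eq:outside}
\begin{aligned}
x_j(k+1)&=\textstyle\sum_p A(j,p)x_p(k)+B(j,i)a^{(u_i)}(k),\\
y_l(k)&=\textstyle\sum_p C(l,p)x_p(k).
\end{aligned}
\end{equation}

\textit{Statement~1.} By Assumption~\ref{as:B}, the signals
\begin{equation}\label{eq:attack}
\begin{aligned}
a^{(u_m)}(k)&=-A(j,:)x(k)/B(j,m),\\
a^{(y_l)}(k)&=-C(l,:)x(k),
\end{aligned}
\end{equation}
where $u_m\in\cU_a\setminus\{u_i\}$ drives $x_j$ and $y_l\in\cY_a$, hold every node of $\cS$ at zero. A nonzero value of a state or sensor is therefore given by~\eqref{eq:outside}. One term of that sum is nonzero, so we can step back to an in-neighbor, either a state or $u_i$, whose value in that term is nonzero. If $y_l(k)\neq0$, start there and keep stepping back. Each step from a state lowers the time by one, and $x(0)=0$, so we must arrive at $u_i$. The visited nodes, in reverse order and followed by $t$, form a path from $u_i$ to $t$ that avoids $\cS$. This is a contradiction, so $y=0$. Choosing $a^{(u_i)}\neq0$ gives the bound.

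\textit{Statement~2.} Take a simple path $u_i,x_{j_1},\dots,x_{j_d},y_l,t$ that avoids $\cS$. Put $B=[B]$, and let the entries of $A$ and $C$ be $1$ on the edges of this path and $0$ elsewhere. By~\eqref{eq:outside}, each state on the path repeats its predecessor one step later, and $y_l=x_{j_d}$. Hence $y_l(k+d)=a^{(u_i)}(k)$ for all $k\geq0$, whatever the other attacked components do. Thus $y=0$ forces $a^{(u_i)}=0$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:nonlinear}.}
Substitute $f_j(k,x(k))$ for $A(j,:)x(k)$ and $h_l(k,x(k))$ for $C(l,:)x(k)$ in~\eqref{eq:outside} and~\eqref{eq:attack}. The hypothesis on $f$ and $h$ provides the backward step, and the rest of the proof of Statement~1 is unchanged. \hfill$\blacksquare$

\subsection{Proofs of Section~\ref{sec:properties}}\label{app:properties}

\noindent\textbf{Proof of Proposition~\ref{prop:cut}.}
Replace each edge $(x_j^{\rm out},t)$ with parallel edges, one for each sensor of $x_j$, of weight $1$ if the sensor is unprotected and $+\infty$ otherwise. No cut changes its capacity. The edges of finite weight now all have weight $1$, and they are in bijection with the unprotected sensors and the actuators other than $u_i$.

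The simple $u_i$--$t$ paths of the new graph correspond to those of $\cG_t$. A path of $\cG_t$ meets $\cS$ exactly when its counterpart uses the edge of a component in $(\cU_a\setminus\{u_i\})\cup\cY_a$. So the feasible pairs correspond to the edge sets of finite weight that meet all $u_i$--$t$ paths, and the weight is $|\cU_a|+|\cY_a|-1$.

The least weight of an edge set meeting all these paths is $\delta^*$. Indeed, the edges leaving a cut form such a set. Conversely, any such set contains the edges leaving the cut formed by the nodes that $u_i$ still reaches after its removal. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:resources}.}
By Theorem~\ref{thm:main}, the sets that work in every realization are exactly those given by feasible pairs. If there are none, apply Statement~2 to the set of all actuators and all unprotected sensors. \hfill$\blacksquare$

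\subsection{Proof of Section~\ref{sec:placement}}\label{app:placement}

\noindent\textbf{Proof of Theorem~\ref{thm:placement}.}
No state in $\cX_{u_i}$ can belong to $\cS$, and $u_i$ reaches each of these states along a path within $\cX_{u_i}$. Hence every feasible pair includes all sensors that measure states in $\cX_{u_i}$.

\textit{Statement~1.} The new sensor must thus be attacked, and it lies on every new $u_i$--$t$ path. So the new feasible pairs are the old ones with this sensor added, and there are none if it is protected.

\textit{Statement~2.} The sensors in $\cN_{u_i}$ are unprotected because $\delta_r(u_i)<+\infty$. Each state in $\cN_{u_i}$ is driven by an actuator other than $u_i$, since it would otherwise lie in $\cX_{u_i}$. Every $u_i$--$t$ path enters $\cX_{u_i}$ with its first edge and first leaves it at a node of $\cN_{u_i}$. Therefore $\cS=\cN_{u_i}$ comes from a feasible pair.

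Conversely, for any feasible pair, $\cS$ contains each sensor in $\cN_{u_i}$. Each state in $\cN_{u_i}$ is measured, so $\cS$ also contains that state or one of its sensors. These nodes are all distinct by Assumption~\ref{as:C}. Hence $|\cS|\geq|\cN_{u_i}|$, which proves~\eqref{eq:formula}. A new sensor on a state outside $\cX_{u_i}$ does not change $\cN_{u_i}$, so both bounds continue to hold after it is placed. \hfill$\blacksquare$

\end{document}
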